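# LEARNING DNF FROM UNIFORM QUANTUM EXAMPLES USING THE PERCEPTRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Jackson proved that DNF can be learned in polynomial time under the uniform distribution from quantum examples. We give a short, self-contained proof of their theorem. The learner is the ordinary Perceptron, run on a set of parities that starts out empty. On a small random fraction of its mistakes it skips the update, measures the example in the Fourier basis, and adds the outcome to the set. The proof uses no boosting, no estimates of Fourier coefficients, and no concentration inequality. For an $s$-term DNF it bounds the expected number of mistakes in $T$ rounds by $O(s^2\sqrt T)$. The same argument shows that majorities of parities are properly learnable, and routine amplification gives running time $\tilde O(ns^6/\epsilon^3)$.

**Key words.** quantum example oracle, disjunctive normal form (DNF), Perceptron, Fourier sampling, mistake bound

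**AMS subject classifications.** 68Q32, 68Q12

**1. Introduction.** A quantum example of a Boolean function is a superposition of all of its labeled instances. Bshouty and Jackson [8] introduced such examples and showed that they suffice to learn DNF efficiently under the uniform distribution. This paper gives a simpler proof of that result.

The question of learning DNF goes back to Valiant [20]. Jackson [12] settled the uniform case with membership queries by boosting weakly correlated parities. The proof in [8] adapts his algorithm, and the survey [4] follows the same route. Kalai, Samorodnitsky, and Teng [15] later showed that a DNF can be approximated from its large Fourier coefficients alone, and Feldman [9] gave a much simpler way to do this. The simplest earlier proof that we know combines Feldman's algorithm with a quantum procedure for estimating the spectrum, as in [16, 3].

Each of these proofs must find a large Fourier coefficient, and estimate it reliably, before it can take a step. Ours never has to find one at any particular time. We run the Perceptron [19] on whatever parities have turned up so far, and we charge each parity for the rounds in which it is absent. An absent parity that correlates with the current mistakes has a good chance of turning up, and *it can turn up for the first time only once*. Its total charge is therefore small, however the hypothesis changes in the meantime. The usual bound on the Perceptron's weights handles the rounds in which the parity is present.

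We obtain both learning theorems of [8] (Theorems 2 and 3 there) at full strength. The whole proof is in Sections 4.1–4.3 and invokes no result from learning theory. Section 4.4 improves the running time stated in [8].

**2. Definitions and Notation.**

**2.1. Functions and Parities.** Boolean functions map $\{0,1\}^n$ to $\{-1,+1\}$, with $+1$ for true, and $\mathrm{sign}(0)=+1$. We write $\mathbf E_x$ for an average over uniform $x$, and $\mathbf E$ for an expectation over the run of an algorithm. For $a\in\{0,1\}^n$ and a real-valued function $g$, let

$$\chi_a(x)=(-1)^{a\cdot x},\qquad \hat g(a)=\mathbf E_x[g(x)\chi_a(x)].$$

A *DNF of size $s$* is an OR of $s$ terms, each an AND of literals. A *majority of parities of size $s$* is a majority vote of $s$ functions of the form $\pm\chi_a$, with ties given a fixed value. As in [8], the class of polynomial-size majorities of parities is denoted $\widehat{PT}_1$.

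**2.2. Quantum Learning.** Write $f(x)=(-1)^{b(x)}$ with $b(x)\in\{0,1\}$. Each call to the oracle $QEX(f)$ supplies a fresh copy of

$$2^{-n/2}\sum_x|x,b(x)\rangle .$$

The *error* of a hypothesis $h$ is $\Pr_x[h(x)\ne f(x)]$. A class is *quantum learnable with respect to uniform* if some quantum algorithm does the following for every $f$ in the class and all $\epsilon,\delta\in(0,1)$. Given $QEX(f)$, it outputs a classical circuit that has error at most $\epsilon$ with probability at least $1-\delta$. It runs in time polynomial in $n$, the size $s$ of $f$, $1/\epsilon$, and $1/\delta$. This is the definition of [8]. As there, we first assume that $s$ is given; Section 4.4 removes the assumption.

Besides standard-basis measurement, we use two quantum operations. The first is to *measure a predicate* given by a classical circuit: compute it reversibly into an extra bit, uncompute the workspace [5], and measure that bit. The second is a Hadamard gate on each of $n+1$ qubits:

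$$|x,b\rangle\ \longmapsto\ 2^{-(n+1)/2}\sum_{a\in\{0,1\}^n}\ \sum_{z\in\{0,1\}}\chi_a(x)(-1)^{bz}\,|a,z\rangle. \tag{2.1}$$

Time counts elementary gates and classical steps. The notation $\tilde O$ hides factors polylogarithmic in $n$, $s$, $1/\epsilon$, and $1/\delta$.

**3. Learning DNF by Earlier Methods.** We briefly describe the known proofs, to show what is removed and what is borrowed.

**3.1. Boosting and spectrum matching.** The algorithm of [8] calls on a boosting theorem, which prescribes real weights on the instances. It estimates the total weight, truncates the weights, and splits them into binary digits. It then Fourier samples once for each digit, many times over, and tests the resulting candidates under the reweighted distribution. A version with a simpler booster, using quantum membership queries, appears in [13].

The route through [9] first approximates every Fourier coefficient of $f$ to a common accuracy. It then maintains a function $g$ with values in $[-1,1]$. Each step approximates the spectrum of $g$ by the Kushilevitz–Mansour algorithm [17], corrects one coefficient, and clips the result to $[-1,1]$. The convergence argument is short. A complete proof, however, also needs the procedures that approximate the two spectra, with their tail bounds and union bounds.

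**3.2. What is borrowed.** We keep two elementary facts from these proofs and prove both below. One is the representation in Lemma 1, which is implicit in [12] and explicit for DNF in [9]. The other is the Fourier sampling calculation of [6, 8], which we apply to the set of mistakes. The bound on the Perceptron's weights is due to Block [7] and Novikoff [18]. Returning a randomly chosen intermediate hypothesis is a standard device [11].

Several earlier algorithms are related to ours. Gopalan, Kalai, and Klivans [10] perform subgradient descent on sparse polynomials, using [17] and projections onto an $\ell_1$ ball. Agarwal et al. [1] perform stochastic gradient descent on a growing set of monomials, but their regret bound compares only with polynomials supported on the monomials already chosen. Arunachalam et al. [2] grow a set of parities by Fourier sampling a residual state within a boosting procedure. A Perceptron that occasionally explores appears, for a different purpose, in [14]. The algorithm below and its analysis through inequality (4.3) are, to our knowledge, new.

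**4. Learning DNF with the Perceptron.** The algorithm `QPERC` is shown in Figure 4.1. It stores a set $A$ of parity indices and an integer weight $w_a$ for each $a\in A$. All other weights are zero, and a new index enters with weight zero. Nothing quantum is kept from one round to the next. We take $W$ and $T$ to be powers of two only so that fair coins suffice for the random choices.

---

**Invocation:** $h\leftarrow\mathtt{QPERC}(n,QEX(f),W,T)$
**Input:** $n$; the oracle $QEX(f)$; powers of two $W,T\ge1$
**Output:** a majority of parities

1. Set $p\leftarrow 1/(8W^2)$, $A\leftarrow\emptyset$, $w\leftarrow0$.
2. **For** $t=1,\dots,T$:
   - Let $h_t=\mathrm{sign}\big(\sum_{a\in A}w_a\chi_a\big)$.
   - Call $QEX(f)$ and measure the predicate "$h_t(x)\neq(-1)^b$." If it is false, go to the next round.
   - Otherwise the round is a *mistake*. Toss a coin to choose one of the following.
     - *Explore* (probability $p$). Apply (2.1), measure $(a,z)$, and add $a$ to $A$.
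     - *Update* (probability $1-p$). Measure $(x,b)$, and add $(-1)^b\chi_a(x)$ to $w_a$ for every $a\in A$.
3. **Return** $h_t$ for a uniformly random $t\in\{1,\dots,T\}$.

FIG. 4.1. *The Perceptron with Fourier sampling of its mistakes.*

---

**4.1. Representing the target.** Say that $f$ has *weight at most $W$* if there is a function $P=\sum_a c_a\chi_a$ with

$$\sum_a|c_a|\le W\qquad\text{and}\qquad f(x)P(x)\ge1\ \text{ for all }x .$$

This is the only property of the target that we need.

LEMMA 1. *A DNF or a majority of parities of size $s$ has weight at most $2s+1$.*

**Proof:** The $\{0,1\}$-valued indicator of a term with $\ell$ literals is a product of $\ell$ factors $(1\pm(-1)^{x_i})/2$. Multiplying out expresses it as an average of $2^\ell$ signed parities. For a DNF with term indicators $g_1,\dots,g_s$, we may therefore take $P=2\sum_j g_j-1$. For a majority of signed parities $g_1,\dots,g_s$, take $P=2\sum_jg_j+\tau$, where $\tau\in\{-1,+1\}$ is the value given to ties. □

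**4.2. Analyzing one round.** Let $r_t=(f-h_t)/2$. This function equals $f$ where $h_t$ is wrong and is zero elsewhere. Let $A_t$ be the set $A$ at the start of round $t$.

LEMMA 2. *Conditioned on the rounds before $t$, the following hold.*

*1) Round $t$ is a mistake with probability $\mathbf E_x|r_t(x)|$, which is the error of $h_t$.*

*2) The expected change in $w_a$ is $(1-p)\,\hat r_t(a)$ if $a\in A_t$, and is zero otherwise.*

*3) For every $a$, the round explores and observes $a$ with probability at least $p\,\hat r_t(a)^2/2$.*

**Proof:** The unnormalized state corresponding to a mistake is

$$2^{-n/2}\sum_{x:\,h_t(x)\ne f(x)}|x,b(x)\rangle .$$

Its squared length gives 1). The round updates on each misclassified $x$ with probability $(1-p)2^{-n}$, and it then adds $f(x)\chi_a(x)=r_t(x)\chi_a(x)$ to $w_a$ for each $a\in A_t$. Summing over $x$ gives 2). Finally, after (2.1) the amplitude of $|a,1\rangle$ is

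$$2^{-n-1/2}\sum_{x:\,h_t(x)\ne f(x)}\chi_a(x)f(x)=\frac{\hat r_t(a)}{\sqrt2},$$

which gives 3). □

**4.3. Counting the mistakes.** We now sum over the rounds, one parity at a time.

LEMMA 3. *If $f$ has weight at most $W$, then the expected number $M$ of mistakes made by* `QPERC` *is at most $8W^2\sqrt T$.*

**Proof:** Let $P=\sum_ac_a\chi_a$ witness the weight bound. Then $|r_t|\le Pr_t$ pointwise, so part 1) of Lemma 2 gives

$$M\ \le\ \mathbf E\sum_{t}\mathbf E_x[P(x)r_t(x)]\ =\ \sum_a c_a\,\mathbf E\sum_{t}\hat r_t(a). \tag{4.1}$$

Fix $a$. We split the inner sum according to whether $a\in A_t$.

*Rounds in which $a$ is present.* Let $N$ and $U$ be the total numbers of explorations and updates, so that $\mathbf EN=pM$ and $\mathbf EU=(1-p)M$. Exploring does not change $w$. An update on $x$ changes $\|w\|_2^2$ by

$$2f(x)\sum_{a'\in A}w_{a'}\chi_{a'}(x)+|A|\ \le\ |A|\ \le\ N,$$

because $x$ is misclassified. Hence the final weight $w_a$ satisfies $|w_a|\le\|w\|_2\le\sqrt{NU}$. By part 2) of Lemma 2 and the Cauchy–Schwarz inequality,

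$$\Big|\mathbf E\sum_{t:\,a\in A_t}\hat r_t(a)\Big|=\frac{|\mathbf Ew_a|}{1-p}\le\frac{\sqrt{\mathbf EN\cdot\mathbf EU}}{1-p}=M\sqrt{\frac p{1-p}}\le M\sqrt{2p}=\frac M{2W}. \tag{4.2}$$

*Rounds in which $a$ is absent.* The events "$a$ is first added to $A$ in round $t$" are disjoint, so their probabilities sum to at most 1. By part 3) of Lemma 2,

$$\frac p2\ \mathbf E\sum_{t:\,a\notin A_t}\hat r_t(a)^2\ \le\ 1. \tag{4.3}$$

The sum has at most $T$ terms, so Cauchy–Schwarz gives

$$\Big|\mathbf E\sum_{t:\,a\notin A_t}\hat r_t(a)\Big|\le\sqrt{2T/p}=4W\sqrt T. \tag{4.4}$$

Substituting (4.2) and (4.4) into (4.1), and using $\sum_a|c_a|\le W$, we get $M\le M/2+4W^2\sqrt T$. □

Now let $f$ be a DNF of size $s$. Take the least powers of two with $W\ge2s+1$ and $T\ge(8W^2/(\epsilon\delta))^2$. By Lemmas 1–3, the expected error of the returned hypothesis is

$$M/T\ \le\ 8W^2/\sqrt T\ \le\ \epsilon\delta .$$

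By Markov's inequality, the error exceeds $\epsilon$ with probability at most $\delta$. On every run $|A|\le T$ and $|w_a|\le T$, so each of the $T$ rounds takes time polynomial in $n$ and $T$. We have proved the following.

THEOREM 4 (Bshouty and Jackson). *The class DNF is quantum learnable with respect to uniform.*

Lemma 1 covers majorities of parities too, so the same argument applies to them. Moreover, the weights are integers with $\sum_a|w_a|\le T^2$. Every $h_t$ is thus a majority vote of at most $T^2$ signed parities, with repetitions, and we also have

THEOREM 5 (Bshouty and Jackson). *The class $\widehat{PT}_1$ is quantum learnable with respect to uniform, by an algorithm whose hypothesis is a majority of parities.*

**4.4. Running time and unknown size.** Theorems 4 and 5 are now proved. For comparison with the time bounds of [8], we add the usual repetition, testing, and doubling. Only this refinement uses a Chernoff bound.

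COROLLARY 6. *Both classes can be learned from $\tilde O(s^4/\epsilon^2)$ quantum examples in time $\tilde O(ns^6/\epsilon^3)$. If $s$ is not given, then with probability at least $1-\delta$ the learner halts within these bounds and has error at most $\epsilon$.*

**Proof:** A *trial* with parameter $W$ runs `QPERC` with $T$ the least power of two that is at least $(128W^2/\epsilon)^2$, and is abandoned if it explores more than $4\sqrt T$ times. A round takes time $\tilde O(n(|A|+1))$. A trial therefore uses $O(W^4/\epsilon^2)$ examples and time $\tilde O(nT^{3/2})=\tilde O(nW^6/\epsilon^3)$.

Suppose $W\ge2s+1$. By Lemma 3, a run without the cutoff has expected error at most $\epsilon/16$ and has $\mathbf EN=pM\le\sqrt T$. By two applications of Markov's inequality, the trial finishes with error at most $\epsilon/4$ with probability at least $1/2$.

For $W=2,4,8,\dots$ in turn, run $\lceil\log_2(2/\delta)\rceil$ trials. Test the $i$th hypothesis produced on $m_i=\lceil(12/\epsilon)\ln(4i^2/\delta)\rceil$ fresh examples, measured in the standard basis. Return the first hypothesis whose observed error is at most $\epsilon/2$.

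By the multiplicative Chernoff bounds, test $i$ accepts a hypothesis of error above $\epsilon$ with probability at most $e^{-m_i\epsilon/8}$. It rejects a hypothesis of error at most $\epsilon/4$ with probability at most $e^{-m_i\epsilon/12}$. The probability that any test errs in either way is thus at most $\sum_i\delta/(4i^2)<\delta/2$. The probability that all trials fail for the first $W\ge2s+1$ is at most $\delta/2$.

Outside these two events, the learner halts with $W=O(s)$ and error at most $\epsilon$, and summing the costs gives the stated bounds. If $s$ is given, we stop after that value of $W$ in any case, so the bounds hold on every run. □

The time bound stated in [8] is $\tilde O(ns^6/\epsilon^{12})$, or about $\tilde O(ns^6/\epsilon^8)$ with a refinement described there.

**5. Concluding Remarks.** The proof balances two costs. Frequent exploration enlarges $A$ and weakens the Perceptron bound (4.2). Rare exploration leaves useful parities absent for longer and weakens (4.4). Both estimates hold in expectation for each fixed parity, and the target enters only through the linear inequality (4.1). This is why we need no union bound over parities or rounds, and why the learner never has to ask whether a parity it has sampled is useful.

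Bshouty and Jackson also show that quantum examples cannot efficiently simulate membership queries. That result is independent of the learning theorem, and we only restate their argument. Given any distribution $D$, choose $c$ with $D(c)\le2^{-n}$. Consider the constant false function and the term satisfied only by $c$. Their example states $\sum_x\sqrt{D(x)}\,|x,b(x)\rangle$ have inner product $1-D(c)$. The trace distance between $k$ copies of each is therefore $\sqrt{1-(1-D(c))^{2k}}\le\sqrt{2k\,2^{-n}}$. Answering the query $c$ correctly with probability $2/3$ for both functions requires distance at least $1/3$, and hence $k\ge2^n/18$.

We have not tried to optimize the dependence on $s$. It would be interesting to know whether an equally simple learner can improve the factor $W^2$ in Lemma 3.
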